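\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{On the load that makes attractors continuous\\ in dense networks of grid and place cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-layer network of Barra, Centonze, Marra Solazzo and Tantari, $N$ grid cells store $K$ spherical charts, each read out by one place cell. A chart is a continuous attractor only if a bump of activity can rest anywhere on it. The free energy per neuron cannot decide this, and one would expect every additional chart to make matters worse.

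We show that the additional charts are what makes the attractor continuous. At zero temperature, the place cells of the non-retrieved charts exert a dry friction on the bump, which we compute exactly. There is a sharp threshold $K_c=\mathrm{const}\cdot N^{3/2}\sqrt{\ln N}$, with an explicit constant. Below it, some chart has a macroscopic region where no bump can rest. Above it, and up to a constant times $N^3$, the resting positions fill every chart, with spacing $O(1/N)$ from a constant multiple of $K_c$ onward. For $K\propto N^{3/2}$ we identify their random limit set. For interactions of even order $p\ge4$ the threshold has order $N^{(p-1)/2}\sqrt{\ln N}$, essentially the square root of the capacity. The friction disappears if the place cells are integrated out. The proofs use no replica ansatz.
\end{abstract}

\section{Introduction}

Models of spatial memory in the tradition of Battaglia and Treves \cite{BT} store several charts in one set of synapses, and represent a position by a bump of activity on one chart. Barra, Centonze, Marra Solazzo and Tantari \cite{source} recently proposed a two-layer version in which each place cell is coupled to pairs of grid cells. They integrate out the place cells and reach a dense network with interactions of order $p=4$. Under replica symmetry, they find retrieval up to $K\propto N^{p-1}$ charts.

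That analysis determines the length of the population vector. Its direction, which is the continuous variable being remembered, is left free by rotational symmetry. A given network does not have this symmetry. We therefore ask: \emph{at which positions can the two-layer network hold a bump, and how does this set depend on the number of place cells?}

Earlier work suggests a pessimistic answer. Inhomogeneities make bumps drift toward a few locations \cite{TS,Zhang}, and in pairwise networks the crosstalk between charts roughens each manifold \cite{MR}. The forces due to density fluctuations vanish as $N\to\infty$, as noted in \cite{Centonze}, but even a vanishing force displaces a bump if nothing resists it. One remedy is to optimize the synapses \cite{AB,BM}, and then resolution is traded against capacity \cite{BM}. Another is to equip neurons or dendrites with bistability \cite{CW,Koulakov,Goldman}. The idea that hysteresis stabilizes an analog memory is due to these last works.

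We show that the network of \cite{source} generates its own hysteresis. An active grid cell slightly changes the input of all the place cells, and they return an excitation to that same cell. The corresponding self-coupling in dense memories with discrete patterns was noticed by Clark \cite{Clark}, who found that it diverges at full load for even $p$ and set that case aside. Here it is the stabilizing force. It grows like $K$, whereas crosstalk grows like $\sqrt K$, and it overcomes the drift at a supra-linear load far below capacity.

As far as we know, the friction law, the threshold and the scaling limit below are new. Our high-load result also proves that this network holds $K\propto N^{p-1}$ charts. For discrete patterns such a result goes back to Newman \cite{Newman}, whose union bound over Hamming spheres we borrow. Along a chart there is no extensive energy barrier, and we replace it by a count of the energy dissipated.

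\section{The model: from place-cell feedback to continuous attractors}

In Sec.~\ref{sec:def} we define the network and the two forces acting on a bump. In Sec.~\ref{sec:res} we state the results, and in Sec.~\ref{sec:dual} we compare with the dual dense network. All proofs are in the Appendices.

\subsection{The setting: drift from one chart, friction from the others}\label{sec:def}

Fix $d\ge2$ and an even $p\ge4$, and let $2\le K\le N^{p-1}$. Constants $c,C>0$ depend only on $d$ and $p$ and may change from line to line. We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''.

The vectors $\eta_i^\mu$, with $i\le N$ and $\mu\le K$, are independent and distributed according to the rotation-invariant measure on $S^{d-1}$. For a state $s\in\{0,1\}^N$ of the grid cells put
\[
x_\mu(s)=\frac1N\sum_i\eta_i^\mu s_i,\qquad M(s)=\sum_is_i,\qquad \mathcal E(s)=N\sum_\mu|x_\mu(s)|^p .
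\]
At infinite gain and inhibition $\lambda=1$, the setting of the main text of \cite{source}, the cost function is
\[
\mathcal H(s,z)=-\sqrt{2N}\sum_\mu z_\mu|x_\mu|^2+\frac12\sum_\mu z_\mu^2 .
\]
At zero temperature the place cells relax to $z_\mu=\sqrt{2N}|x_\mu|^2$. The input to grid cell $i$ is then the case $p=4$ of
\begin{equation}\label{eq:h}
h_i(s)=\sum_\mu h_i^\mu(s),\qquad h_i^\mu(s)=p\,|x_\mu|^{p-2}\Big(\eta_i^\mu\cdot x_\mu-\chi\frac{s_i}{N}\Big).
\end{equation}
Here $\chi=0$ gives the input in the rate equations of \cite{source}. The value $\chi=1$ gives the input in their Monte Carlo rule, which omits the synapse of a cell onto itself. We treat both.

\begin{definition}[Dynamics]
A \emph{trajectory with noise $\tau\ge0$} updates one grid cell at a time, in any order, by $s_i\leftarrow\one\{h_i(s)+\tau'>0\}$. The perturbation $\tau'\in[-\tau,\tau]$ is arbitrary and may change at each step. A state is \emph{stable} if $s_i=\one\{h_i(s)>0\}$ for all $i$.
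\end{definition}

\begin{definition}[Bumps and resting positions]
Let $\dist$ be the Hamming distance divided by $N$. The \emph{coherent state} of chart $\nu$ at $u\in S^{d-1}$ is $b^\nu_i(u)=\one\{\eta_i^\nu\cdot u>0\}$. A \emph{bump} of chart $\nu$ is a state within distance $\delta_0$ of one of its coherent states, where $\delta_0=\delta_0(d,p)>0$ is a sufficiently small constant. Its \emph{position} is $x_\nu/|x_\nu|$. We write $\mathcal P_\nu\subset S^{d-1}$ for the set of positions of the stable bumps of chart $\nu$.
\end{definition}

Let $P_u$ be the projection orthogonal to $u$. Put $r_0=\E(\eta\cdot u)_+$, $\varrho_0=p\,r_0^{p-1}$ and, for even $q$, $m_q=d(d+2)\cdots(d+q-2)$.

\begin{definition}[Drift and friction]
The \emph{drift} on chart $\nu$, the \emph{feedback} and the \emph{friction} are, respectively,
\begin{equation}\label{eq:defs}
F_\nu(u)=\sqrt N\,P_u\,x_\nu(b^\nu(u)),\qquad
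\kappa=\frac{p\,m_{p-2}}{(2d)^{p/2-1}}\Big(1-\chi+\frac{p-2}{d}\Big)\frac{K-1}{N^{p/2}},\qquad
\phi=\frac{\sqrt N\,\kappa}{2\pi\varrho_0}.
\end{equation}
The \emph{critical load} $K_c$ is the value of $K$ at which $\phi$ equals $\phi_c=\sqrt{(p-1)\ln N/(2d)}$.
\end{definition}

The picture behind these definitions is as follows. For a bump at $u$, the input is close to $\varrho_0\,\eta_i^\nu\cdot u+\kappa s_i$. The cells in a band of width $\kappa/\varrho_0$ along the rim are therefore stable in both states. Switching on one half of this band shifts the population vector sideways by $\kappa/(2\pi\varrho_0)$, which cancels a drift of size up to $\phi$.

The bracket in \eqref{eq:defs} vanishes for $p=2$ and $\chi=1$. Thus removing self-synapses removes this feedback from a pairwise network, but not from a dense one. In the main case of \cite{source}, with $p=4$, $d=3$ and $\chi=1$, we have $r_0=1/4$ and
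\[
\phi=\frac{32}{3\pi}\,\frac{K-1}{N^{3/2}},\qquad K_c\sim\frac{3\pi}{32\sqrt2}\,N^{3/2}\sqrt{\ln N}.
\]

\subsection{From \emph{storing a chart} to \emph{holding a position}}\label{sec:res}

The first three theorems hold for suitable constants $C_0\geq2$ and $\alpha_0,c_0>0$ depending only on $d$ and $p$. Our main result is a threshold that the load must exceed.

\begin{theorem}[Sharp threshold for continuity]\label{th:threshold}
Fix $\delta\in(0,1)$. The following hold w.h.p.
\begin{enumerate}
\item[(i)] If $N\le K\le(1-\delta)K_c$, then some $\mathcal P_\nu$ misses a ball of radius $c\delta^2$.
\item[(ii)] If $(1+\delta)K_c\le K\le\alpha_0N^{p-1}$, then for every $\nu$, every point of $S^{d-1}$ is within $CN^{-9/20}$ of $\mathcal P_\nu$.
\end{enumerate}
\end{theorem}

It rests on a local criterion that has the form of Coulomb's law of friction.

\begin{theorem}[Stick and slip]\label{th:coulomb}
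Fix $\delta\in(0,1)$ and let $K\le N^{p/2}/\ln^4N$. W.h.p., for all $\nu$ and $u$:
\begin{enumerate}
\item[(i)] If $|F_\nu(u)|\le(1-\delta)\phi-\delta$, then every noiseless trajectory from $b^\nu(u)$ stays within distance $N^{-9/20}$ of it and makes finitely many flips. In particular $u$ is within $CN^{-9/20}$ of $\mathcal P_\nu$.
\item[(ii)] If $|F_\nu(u)|>(1+\delta)\phi+\delta$, then $u\notin\mathcal P_\nu$.
\end{enumerate}
\end{theorem}

For a single chart, the criterion describes how the attractor fills up. Let $G$ be the continuous centered Gaussian tangent field on $S^{d-1}$ with covariance
\[
\E\,G(u)G(v)^{\mathsf T}=P_u\,\E\big[\eta\eta^{\mathsf T}\one\{\eta\cdot u>0,\ \eta\cdot v>0\}\big]P_v .
\]

\begin{corollary}[Scaling limit]\label{cor:limit}
If $\phi\to\phi_*\in(0,\infty)$, then $\mathcal P_1$ converges in law, in Hausdorff distance, to $\{u:|G(u)|\le\phi_*\}$. The expected fraction of the sphere covered by this set is $\Prob(|g|^2\le2d\phi_*^2)$, with $g$ standard Gaussian in $\mathbb R^{d-1}$. For $d=3$ this equals $1-e^{-3\phi_*^2}$.

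If $\phi\to0$, then for every $u$ we have $\lim_{r\to0}\limsup_N\Prob(u\text{ is within }r\text{ of }\mathcal P_1)=0$.
\end{corollary}

Above the threshold, positions are held up to the order of the capacity, for every update order and against adversarial noise. Put
\[
L=\ln N,\qquad \iota=\sqrt{L/N},\qquad \epsilon=\sqrt{K/N^{p-1}}+1/N,\qquad \sigma=\iota+\epsilon\sqrt{\ln(e/\epsilon)} .
\]

\begin{theorem}[High load]\label{th:high}
Let $C_0K_c\le K\le\alpha_0N^{p-1}$. W.h.p., for all $\nu$ and $u$:
\begin{enumerate}
\item[(i)] Every trajectory from $b^\nu(u)$ with noise $\tau\le c_0\min(\kappa,1)$ makes finitely many flips and stays within distance $C(\sigma+\tau)$ of $b^\nu(u)$. Its position stays within $C(\sigma+\tau)$ of $u$.
\item[(ii)] The point $u$ is within $C/N$ of $\mathcal P_\nu$.
\end{enumerate}
\end{theorem}

\subsection{The dual network: what is lost by integrating out the place cells}\label{sec:dual}

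For $p=4$, the exact marginal of the two-layer model has Hamiltonian $-\mathcal E$. Call a state \emph{dual-stable} if no single flip increases $\mathcal E$. Although the two representations give the grid cells the same Gibbs measure, they do not hold the same positions.

\begin{theorem}[No friction in the dual network]\label{th:dual}
Fix $\delta>0$. The following hold w.h.p.\ for all $\nu$.
\begin{enumerate}
\item[(i)] If $K\le N^{p/2}/\ln^4N$, then the position $v$ of every dual-stable bump of chart $\nu$ satisfies $|F_\nu(v)|\le\delta$.
\item[(ii)] If $CN^{p/2}\le K\le N^{p-1}$, then no bump is dual-stable.
\end{enumerate}
\end{theorem}

Throughout the range in (i), the dual-stable positions therefore satisfy the conclusion of Corollary~\ref{cor:limit} for $\phi\to0$.

\section{Conclusions}

In the two-layer network of grid and place cells, a supra-linear load is necessary for the attractors to be continuous. For $p=4$, a typical position cannot be held when $K\ll N^{3/2}$. When $K\propto N^{3/2}$, the resting positions occupy an explicit expected fraction of each chart. From $(1+\delta)K_c$ to $\alpha_0N^3$ they fill all the charts. The place cells responsible are the nearly silent ones, and Theorem~\ref{th:dual} shows that single-flip descent of the marginal Hamiltonian does not reproduce their effect.

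Friction has a price at very high load. By \eqref{eq:A} and \eqref{eq:C} below, once $K\gg N^{p/2}\ln N$ no active cell of a bump can switch off. A cue is then held, but spurious activity in it is not erased.

Our results concern Boolean neurons, instantaneous place cells and bounded noise. We have not determined the best $\alpha_0$, and Theorem~\ref{th:dual} leaves a logarithmic window open. The appendices of \cite{source} study a further model, in which all terms with repeated indices are deleted from $\mathcal E$. Our theorems do not apply to it, so they do not conflict with its phase diagram. Whether glassy crosstalk alone supplies a friction in that model is an open question.

\appendix

\section*{Appendix Zero: Uniform estimates on the charts}

Fix a chart $\nu$ and drop its index from $\eta_i^\nu$, $x_\nu$, $b^\nu$ and $F_\nu$. Lemmas~\ref{lem:chart} and~\ref{lem:cross} each fail with probability at most $N^{-p}$, so w.h.p.\ they hold for all charts at once. In the later appendices we work on this event with $N$ large. All error terms are uniform in the chart, the position and the state.

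A \emph{cap state} has the form $b_i=\one\{\eta_i\cdot q>t\}$. There are at most $N^C$ of them, because half-spaces have finite VC dimension.

\begin{lemma}[The retrieved chart]\label{lem:chart}
With probability at least $1-N^{-p}$ the following holds. Let $A$ be any intersection of at most three open or closed affine half-spaces, and let $\psi(\eta)$ be $\one_A(\eta)$ or $(\eta\cdot e)\one_A(\eta)$ with $|e|=1$. Then
\begin{equation}\label{eq:emp}
\Big|\frac1N\sum_i\psi(\eta_i)-\E\psi\Big|\le C\big(\iota\sqrt{\Prob(A)}+\iota^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Every slab of width $w$ has probability at most $C\sqrt w$. Round the unit normals and the offsets to a grid of mesh $N^{-3}$. This gives sets $A_-\subset A\subset A_+$ on the sphere, from a fixed family of $N^C$ sets, with $\Prob(A_+\setminus A_-)\le1/N$. Round $e$ in the same way. Now apply Bernstein's inequality and a union bound to the rounded functions on $A_-$ and to the indicators of $A_+\setminus A_-$.
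\end{proof}

We record three consequences.

\emph{Location.} For a cap state $b$ with normal $q$, the vector $x(b)$ is within $C\iota$ of the line $\mathbb Rq$. Also $x(b(u))=r_0u+O(\iota)$ and $M(b(u))/N=\frac12+O(\iota)$. Two hemispheres at angle $\theta$ differ by two lunes, each of probability $\theta/2\pi$. Hence, if $\dist(s,b(u))\le a\le\delta_0$ and $s$ has position $v$,
\begin{equation}\label{eq:loc}
\big||x(s)|-r_0\big|+\big|M(s)/N-\tfrac12\big|+\angle(u,v)+\dist(s,b(v))\le C(a+\iota).
\end{equation}

\emph{Drift.} Write $F(u)=\sqrt N\,P_u(x(b(u))-r_0u)$ and apply \eqref{eq:emp} to hemispheres and lunes. This gives
\begin{equation}\label{eq:mod}
|F(u)|\le C\sqrt L,\qquad |F(u)-F(v)|\le C\big(\sqrt{L\,\angle(u,v)}+L/\sqrt N\big).
\end{equation}

\emph{Slabs.} For a unit vector $v$, for $|t_0|\le\frac12$, $t\ge0$, and for any set $I$ of $aN$ cells,
\begin{equation}\label{eq:slab}
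\#\{i:|\eta_i\cdot v-t_0|\le t\}\le CN(t+\iota^2),\qquad \sum_{i\in I}|\eta_i\cdot v-t_0|\ge N(ca^2-C\iota^4).
\end{equation}
The first bound follows from \eqref{eq:emp}. The second is trivial if $a\le C\iota^2$. Otherwise, the first bound with $t=ca$ leaves half of $I$ outside the slab.

\medskip
We turn to the other charts. Let $s^{i,0}$ and $s^{i,1}$ denote $s$ with $s_i$ set to $0$ and to $1$, and put $\Delta_if(s)=f(s^{i,1})-f(s^{i,0})$.

\begin{definition}[Centered energy]
Let $\bar{\mathcal E}(M)=(K-1)N^{1-p}\,\E|\eta_1+\dots+\eta_M|^p$, and set
\[
W(s)=N\sum_{\mu\ne\nu}|x_\mu(s)|^p-\bar{\mathcal E}(M(s)),\qquad U(s)=N|x(s)|^p+W(s).
\]
\end{definition}

For a bump with position $v$, and with $\varrho=p|x(s)|^{p-1}$, Taylor's formula gives
\begin{equation}\label{eq:dU}
\Delta_iU(s)=\varrho\,\eta_i\cdot v+\Delta_iW(s)+O(1/N).
\end{equation}

Fix $s$ and $\mu\neq\nu$. If $s_i=0$, then $\eta_i^\mu$ is centered and independent of $x_\mu$, so $\E h_i^\mu=0$. The active cells are exchangeable, and $\sum_is_i\,\eta_i^\mu\cdot x_\mu=N|x_\mu|^2$. Therefore
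\[
\sum_{\mu\ne\nu}\E h_i^\mu(s)=\kappa(M)\,s_i,\qquad \kappa(M)=(K-1)\,p\Big(\frac NM\,\E|x_\mu|^p-\frac\chi N\,\E|x_\mu|^{p-2}\Big),
\]
with $\kappa(0)=0$. For even $q$, expanding the power shows that $\E|\eta_1+\dots+\eta_M|^q$ is a polynomial in $M$ of degree $q/2$. By the central limit theorem its leading coefficient is $m_qd^{-q/2}$. Thus, for $M\ge N/4$,
\begin{equation}\label{eq:kM}
\kappa(M)=\kappa\,(2M/N)^{p/2-1}\big(1+O(1/N)\big).
\end{equation}

\begin{lemma}[The other charts]\label{lem:cross}
Let $\omega(a)=\epsilon a\sqrt{\ln(e/a)}+a^{9/4}$. With probability at least $1-N^{-p}$, the following hold for all $a\in[1/N,1]$, all cap states $b$, all states $s$ with $\dist(s,b)\le a$, all $i$, and all sets $I$ of at most $aN$ cells:
\begin{align}
|h_i(s)-\Delta_iU(s)-\kappa(M(s))\,s_i|&\le C\epsilon,\label{eq:A}\\
|W(s)-W(b)|+\sum_{j\in I}|\Delta_jW(s)|&\le CN\omega(a),\label{eq:B}\\
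|\Delta_iW(s)|&\le C\big(\epsilon\sqrt L+\epsilon\sqrt{NL}\,a+a^{3/2}\big).\label{eq:C}
\end{align}
\end{lemma}

\begin{proof}
Condition on chart $\nu$, which fixes the cap states. The right sides are nondecreasing in $a$, so we may assume that $aN$ is an integer.

Say that a random variable has \emph{type} $(q,\beta)$ if its $L^k$ norm is at most $C\beta k^{q/2}$ for all $k\ge1$. By H\"older's inequality, in a product the $q$'s add and the $\beta$'s multiply. We use the sub-Weibull Bernstein inequality \cite[Theorem 3.1]{KC}: if $V_\mu$ are at most $K$ independent variables of type $(q,\beta)$ with $q\ge2$, then for $\ell\ge1$,
\begin{equation}\label{eq:weibull}
\Prob\Big(\Big|\sum_\mu(V_\mu-\E V_\mu)\Big|>C\beta\big(\sqrt{K\ell}+\ell^{q/2}\big)\Big)\le2e^{-\ell}.
\end{equation}

For $\mu\ne\nu$ let $f_\mu=N|x_\mu|^p$ and $X=|x_\mu(s)|+|x_\mu(b)|+1/N$. Let $Y$ stand for the norm of a sum $N^{-1}\sum_j\pm\eta_j^\mu$ with at most $aN$ terms, whose indices and signs are fixed. By Hoeffding's inequality, $X$ has type $(1,N^{-1/2})$ and $Y$ has type $(1,\sqrt{a/N})$. Taylor's formula for the polynomial $|x|^p$ gives the following bounds.
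\[
\begin{array}{l|l|l}
V_\mu&\text{bound on }|V_\mu|&\text{type}\\\hline
h_i^\mu(s)-\Delta_if_\mu(s)&CX^{p-2}/N&(p-2,\ N^{-p/2})\\
f_\mu(s)-f_\mu(b)&CNYX^{p-1}&(p,\ \sqrt a\,N^{1-p/2})\\
\sum_{j\in I}\pm\Delta_jf_\mu(s)&C(NYX^{p-1}+aX^{p-2})&(p,\ \sqrt a\,N^{1-p/2})\\
\Delta_if_\mu(s)-\Delta_if_\mu(b)&CYX^{p-2}&(p-1,\ \sqrt a\,N^{(1-p)/2})
\end{array}
\]

In the first row take $\ell=CN$ and a union bound over $s$ and $i$. The deviation in \eqref{eq:weibull} is at most $C\epsilon$. The centered sum equals $h_i-\Delta_iU-\kappa(M)s_i$, up to the contribution $O(1/N)$ of chart $\nu$. This proves \eqref{eq:A}.

For the other rows put $\Lambda=a\ln(e/a)$, so that $L\le N\Lambda\le N$. There are at most $N^Ce^{3N\Lambda}$ choices of $b$, $s$, $i$, $I$ and the signs. Hence $\ell=CN\Lambda$ allows a union bound over all of them and over $a$.

In the second and third rows the deviation is at most $CN\sqrt a\,(\epsilon\sqrt\Lambda+\Lambda^{p/2})$. Since $p\ge4$, this is at most $CN\omega(a)$, which proves \eqref{eq:B}. The fourth row gives
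\[
|\Delta_iW(s)-\Delta_iW(b)|\le C\sqrt a\,\big(\epsilon\sqrt{N\Lambda}+\Lambda^{(p-1)/2}\big)\le C\big(\epsilon\sqrt{NL}\,a+a^{3/2}\big).
\]
Finally, \eqref{eq:B} with $a=1/N$ gives $|\Delta_iW(b)|\le C\epsilon\sqrt L$, and \eqref{eq:C} follows.
\end{proof}

\section*{Appendix One: Energy balance for a moving bump}

To move, a bump must switch off cells at its rear, and each such flip must raise $U$ by at least about $\kappa$. We compare this with the total increase of $U$ that is available.

Fix $u$ and put $b=b(u)$. For a state $s$ with $\dist(s,b)=a\in[\iota,\delta_0]$ and position $v$, write
\[
\theta=\angle(u,v),\qquad y=\dist(s,b(v)),\qquad a_-=\tfrac1N\#\{i:b_i=1,\ s_i=0\}.
\]
Thus $\theta$ measures displacement and $y$ measures deformation. Let $f$ be the supremum of $|F|$ on the geodesic from $u$ to $v$.

\begin{lemma}[Available energy]\label{lem:avail}
In this notation,
\begin{gather}
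\theta\le Ca,\qquad a\le\frac\theta\pi+y+C\iota\sqrt a,\qquad a_-\ge\frac\theta{2\pi}-y-C\iota\sqrt a,\label{eq:geo}\\
\frac{U(s)-U(b)}N\le\varrho_0(1+Ca)\frac{\theta f}{\sqrt N}-cy^2+C\omega(a).\label{eq:avail}
\end{gather}
\end{lemma}

\begin{proof}
The bound on $\theta$ is \eqref{eq:loc}. By \eqref{eq:emp}, each of the two lunes between $b(u)$ and $b(v)$ contains a fraction $\theta/2\pi+O(\iota\sqrt a)$ of the cells. Since $s$ differs from $b(v)$ on a fraction $y$, the rest of \eqref{eq:geo} follows.

Let $R(u)=N^{-1}\sum_i(\eta_i\cdot u)_+$. Along a geodesic, its derivative is almost everywhere the component of $F/\sqrt N$ in the direction of motion. Hence $R(v)-R(u)\le\theta f/\sqrt N$. Moreover $|x(b)|\ge u\cdot x(b)=R(u)$ and, by \eqref{eq:slab},
\[
|x(s)|=v\cdot x(s)=R(v)-\frac1N\sum_{i:\,s_i\ne b_i(v)}|\eta_i\cdot v|\le R(v)-cy^2+C\iota^4 .
\]
By \eqref{eq:loc} and the mean value theorem, $|x(s)|^p-|x(b)|^p=\varrho_0(1+O(a))(|x(s)|-|x(b)|)$. Adding \eqref{eq:B} and using $\iota^4\le\omega(a)$ gives \eqref{eq:avail}.
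\end{proof}

\begin{proposition}[Balance]\label{prop:balance}
Suppose that $\epsilon+\tau\le c\kappa$, and let $a\in[\iota,\delta_0]$ be a multiple of $1/N$. A trajectory with noise $\tau$ that starts at $b$ and stays within distance $a$ of it makes finitely many flips. If a trajectory from $b$ reaches distance $a$, then its first state at that distance satisfies
\begin{equation}\label{eq:balance}
\kappa(1-Ca)\,a_-+cy^2\le\varrho_0(1+Ca)\frac{\theta f}{\sqrt N}+C\omega(a)+3\tau a .
\end{equation}
\end{proposition}

\begin{proof}
Within distance $a$ of $b$ we have $\kappa(M)\ge\kappa':=\kappa(1-Ca)$, by \eqref{eq:loc} and \eqref{eq:kM}. Put $\epsilon'=C\epsilon+\tau$, so that $\kappa'>2\epsilon'$. By \eqref{eq:A}, switching a cell on changes $U$ by at least $-\epsilon'$, and switching a cell off changes $U$ by at least $\kappa'-\epsilon'$.

Let $n_+$ and $n_-$ count the flips of these two kinds made before arriving at $s$. Then $n_+\le n_-+aN$, so
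\[
U(s)-U(b)\ge(\kappa'-2\epsilon')\,n_--\epsilon'aN .
\]
Since $U$ is bounded, so are $n_-$ and $n_+$. If $\dist(s,b)=a$, then $n_-\ge a_-N$, and the right side is at least $N(\kappa'a_--3\epsilon'a)$. Comparison with \eqref{eq:avail} gives \eqref{eq:balance}.
\end{proof}

Two facts will be used for Theorem~\ref{th:high}. First, for $a\ge\sigma$, the bounds \eqref{eq:mod} and \eqref{eq:geo} give
\begin{equation}\label{eq:small}
\theta f/\sqrt N+\omega(a)\le Ca(\sigma+a^{5/4}).
\end{equation}
Second, suppose $K\ge C_0K_c$. Then $\kappa\ge cC_0\iota$, and $\kappa/\sqrt{K/N^{p-1}}\ge c\sqrt{K/N}\ge cN^{1/4}$. Hence, for large $N$,
\begin{equation}\label{eq:large}
\kappa\ge cC_0\,\sigma .
\end{equation}
Note also that $\sigma$ can be made as small as we wish by decreasing $\alpha_0$.

\begin{proof}[Proof of Theorem~\ref{th:high}(i)]
Let $a$ be $A(\sigma+\tau)$, rounded up to a multiple of $1/N$, where $A$ is a large constant. Given $A$, by \eqref{eq:large} we can choose $C_0$, $\alpha_0$ and $c_0$ so that $a\le\kappa$, $a$ is as small as we wish, and Proposition~\ref{prop:balance} applies.

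Suppose that the trajectory reaches distance $a$. By \eqref{eq:geo} we have $a\le2a_-+3y+o(a)$, so $\max(a_-,y)\ge a/6$. The left side of \eqref{eq:balance} is then at least $ca^2$. By \eqref{eq:small}, the right side is at most $Ca^2(A^{-1}+a^{1/4})$. This is a contradiction for large $A$ and small $a$. The statement about the position follows from \eqref{eq:loc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:coulomb}(i)]
In the range of this theorem $\sigma\le C\iota$, so for $K\ge C_0K_c$ the claim follows from Theorem~\ref{th:high}(i).

Let $K<C_0K_c$. Then $\epsilon\le CLN^{-3/4}$. The hypothesis forces $\phi\ge\delta$, so $\epsilon=o(\kappa)$. Take $a=\lfloor N^{11/20}\rfloor/N$, for which $\iota=o(a)$ and $\omega(a)=o(a/\sqrt N)$.

Suppose that the trajectory reaches distance $a$. By \eqref{eq:balance} and \eqref{eq:mod} we have $y^2\le Ca\iota$, so $y=o(a)$. Then \eqref{eq:geo} gives $\theta\ge(\pi-o(1))a$ and $a_-\ge(1-o(1))\theta/2\pi$, while \eqref{eq:mod} gives $f\le|F(u)|+o(1)$. Dividing \eqref{eq:balance} by $\varrho_0\theta/\sqrt N$, we obtain
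\[
(1-o(1))\,\phi\le(1+o(1))\,|F(u)|+o(1),
\]
contrary to the hypothesis. So the trajectory stays within distance $a$ and makes finitely many flips. Updating the cells cyclically therefore leads to a stable bump, whose position is within $Ca$ of $u$ by \eqref{eq:loc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:high}(ii)]
We add to $U$ a penalty that is strong enough to fix the position, but too weak to overcome the feedback. Let $t=A\sigma$, and let $a$ be $Bt$ rounded up to a multiple of $1/N$. We choose $B$ large, and then $A$ and a further constant $n_0$ large. Finally we choose $C_0$ and $\alpha_0$ so that $t\le\kappa/8$ and $t$ is sufficiently small. Let $s$ maximize
\[
\Phi(s)=U(s)+2tM(s)-tQ(s),\qquad Q(s)=N|P_ux(s)|,
\]
over the ball $\dist(s,b)\le a$.

\emph{The maximizer is interior.} At distance exactly $a$ we have $M(s)-M(b)\le N(y+C\iota)$ and $Q(s)-Q(b)\ge N(c\theta-C\iota)$. By \eqref{eq:avail} and \eqref{eq:small},
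\[
\frac{\Phi(s)-\Phi(b)}N\le Ca(\sigma+a^{5/4})-cy^2+2ty-ct\theta .
\]
Now $-cy^2+2ty\le-ty+Ct^2$, and $\theta+y\ge a/2$ by \eqref{eq:geo}. So the right side is at most
\[
t^2\big(C-cB+CB/A+CB^{9/4}t^{1/4}\big)<0 .
\]
Hence the maximizer is interior, and no single flip increases $\Phi$:
\begin{equation}\label{eq:opt}
(2s_i-1)\big(\Delta_iU+2t-t\,\Delta_iQ\big)\ge0\qquad\text{for all }i.
\end{equation}

\emph{The maximizer is stable.} We have $|\Delta_iQ|\le1$. If $s_i=0$, then \eqref{eq:opt} and \eqref{eq:A} give $h_i\le-t+C\epsilon<0$. If $s_i=1$, they give $h_i\ge\kappa/2-3t-C\epsilon>0$.

\emph{Its position $v$ is within $C/N$ of $u$.} It suffices to show that $Q(s)\le n_0$. Suppose not, and let $e$ be the unit vector along $P_ux(s)$. Then $\Delta_iQ=\eta_i\cdot e+O(1/n_0)$. With $q=\varrho v-te$, equations \eqref{eq:dU} and \eqref{eq:opt} give
\begin{equation}\label{eq:tilt}
(2s_i-1)(\eta_i\cdot q+2t)\ge-|\Delta_iW(s)|-C(t/n_0+1/N).
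\end{equation}
Let $b'_i=\one\{\eta_i\cdot q>-2t\}$, let $I=\{i:s_i\ne b'_i\}$, and put $a'=|I|/N$. Both $s$ and $b'$ are within $Ca$ of $b(v)$, so $a'\le Ca$.

Since $e\cdot v\le Ca$ is small, $x(s)$ is at distance at least $ct$ from the line $\mathbb Rq$. On the other hand $x(b')$ is within $C\iota$ of that line. Hence $a'\ge|x(s)-x(b')|\ge ct$ when $A$ is large.

For $i\in I$, the left side of \eqref{eq:tilt} equals $-|\eta_i\cdot q+2t|$. Summing over $I$ and using \eqref{eq:slab} and \eqref{eq:B}, we get
\[
ct^2\le C\omega(a)+Ca\Big(\frac t{n_0}+\frac1N\Big)\le CB^{9/4}t^2\Big(\frac1A+t^{1/4}+\frac1{n_0}\Big).
\]
This is impossible with our choice of constants.
\end{proof}

\section*{Appendix Two: Force balance for a resting bump}

We first prove the converse statements, and then deduce the threshold and the scaling limit. When $K\le N^{p/2}/L^4$ we have
\begin{equation}\label{eq:range}
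\kappa\le CL^{-4},\qquad \epsilon\sqrt{NL}=o(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:coulomb}(ii)]
Let $s$ be a stable bump with position $v$. Put $a=\max(\dist(s,b(v)),1/N)$, so that $a\le C\delta_0$ by \eqref{eq:loc}. Put $\xi=\max_i|\Delta_iW(s)|+C\epsilon$. By \eqref{eq:dU} and \eqref{eq:A},
\begin{equation}\label{eq:band}
s_i=0\ \Rightarrow\ \varrho\,\eta_i\cdot v\le\xi,\qquad\qquad s_i=1\ \Rightarrow\ \varrho\,\eta_i\cdot v\ge-\kappa(M)-\xi .
\end{equation}
So $s$ agrees with $b(v)$ outside a slab, and \eqref{eq:slab} gives $a\le C(\kappa+\xi+\iota^2)$. Conversely, \eqref{eq:C} and \eqref{eq:range} give $\xi\le C\epsilon\sqrt L+(o(1)+C\sqrt a)\,a$. If $\delta_0$ is small enough, the two bounds together yield
\begin{equation}\label{eq:boot}
a\le C(\kappa+\epsilon\sqrt L+\iota^2),\qquad\text{and then}\qquad \xi=o(\kappa)+o(N^{-1/2}).
\end{equation}
By \eqref{eq:loc} and \eqref{eq:kM}, the width $w=(\kappa(M)+\xi)/\varrho$ equals $(1+o(1))\kappa/\varrho_0+o(N^{-1/2})$.

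We may assume $F(v)\ne0$. The vector $e=-F(v)/|F(v)|$ is orthogonal to $v$, so $e\cdot x(s)=0$. Using \eqref{eq:band} and \eqref{eq:slab},
\[
\frac{|F(v)|}{\sqrt N}=\frac1N\sum_i(s_i-b_i(v))\,\eta_i\cdot e\le\frac1N\sum_i(\eta_i\cdot e)_+\one\{-w\le\eta_i\cdot v\le0\}+C(\xi+\iota^2).
\]
The density of $\eta\cdot v$ at $t$, and the conditional mean of $(\eta\cdot e)_+$ given $\eta\cdot v=t$, are
\[
\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}(1-t^2)^{(d-3)/2}\qquad\text{and}\qquad\frac{\Gamma((d-1)/2)}{2\sqrt\pi\,\Gamma(d/2)}(1-t^2)^{1/2}.
\]
Their product is at most $1/2\pi$. By \eqref{eq:emp}, the last empirical average is therefore at most $w/2\pi+C(\iota\sqrt w+\iota^2)$. Since $Lw\to0$, we conclude that $|F(v)|\le(1+o(1))\phi+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dual}]
Put $J(M)=\bar{\mathcal E}(M+1)-\bar{\mathcal E}(M)$, so that $\Delta_i\mathcal E(s)=\Delta_iU(s)+J(M-s_i)$. The polynomial form of $\bar{\mathcal E}$ shows that, for $N/4\le M\le N$,
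\[
cKN^{-p/2}\le J(M)\le CKN^{-p/2},\qquad |J(M)-J(M-1)|\le CKN^{-p/2-1}.
\]

(i) Let $s$ be a dual-stable bump with position $v$, and define $\xi$ as above. By \eqref{eq:dU}, $s$ agrees with the cap state $b'_i=\one\{\varrho\,\eta_i\cdot v>-J(M)\}$ outside a slab of width $C\xi$. The argument for \eqref{eq:boot} now applies with $b'$ in place of $b(v)$ and without the term $\kappa$. It gives $\dist(s,b')=o(N^{-1/2})$.

The slab between $b'$ and $b(v)$ has probability $O(L^{-4})$, and $P_v\eta$ has mean zero on it. So \eqref{eq:emp} gives $|P_v(x(b')-x(b(v)))|=o(N^{-1/2})$. Since $P_vx(s)=0$, it follows that $F(v)=o(1)$.

(ii) A bump has at least $N/4$ silent cells. If it is dual-stable, each of them satisfies $\Delta_iW\le C-J(M)$. But \eqref{eq:B} with $a=1$ gives $\sum_i|\Delta_iW|\le CN$. Hence $J(M)\le C$, which fails when $K/N^{p/2}$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
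For orthogonal unit vectors $u$ and $e$, the variable $\sqrt N\,e\cdot F_\nu(u)$ is a sum of $N$ independent, identically distributed, bounded and centered terms of variance $1/(2d)$. Cram\'er's moderate deviation theorem \cite[Ch.~VIII]{Petrov} gives, for $t$ of order $\sqrt L$,
\begin{equation}\label{eq:cramer}
\Prob\big(e\cdot F_\nu(u)>t\big)=\exp\big(-(1+o(1))\,d\,t^2\big).
\end{equation}
Put $t_K=\sqrt{(\ln K)/d}$. When $K$ has the order of $K_c$, we have $t_K\sim\phi_c$.

(i) Fix $u$ and $e$. The charts are independent, so by \eqref{eq:cramer} w.h.p.\ some $\nu$ has $e\cdot F_\nu(u)>(1-\delta/4)t_K$. Since $t_K\ge\sqrt{L/d}$, the bound \eqref{eq:mod} gives $|F_\nu|\ge(1-\delta/2)t_K$ on the ball of radius $c\delta^2$ around $u$. The ratio $\phi/t_K$ increases with $K$, so $\phi\le(1-\delta+o(1))t_K$. Theorem~\ref{th:coulomb}(ii), applied with $\delta/4$, shows that $\mathcal P_\nu$ misses this ball.

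(ii) For $K\ge C_0K_c$ use Theorem~\ref{th:high}(ii). Otherwise take a net of mesh $L^{-2}$ in the set of pairs $(u,e)$, with at most $L^C$ points. By \eqref{eq:cramer}, a union bound over the net and the charts, and \eqref{eq:mod}, w.h.p.
\[
\max_\nu\sup_u|F_\nu(u)|\le(1+\delta/2)\phi_c .
\]
Since $\phi\ge(1+\delta)\phi_c$, Theorem~\ref{th:coulomb}(i) with $\delta/8$ applies at every point of every chart.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
The rounding in Lemma~\ref{lem:chart}, carried out at an arbitrary mesh, shows that the coordinates of $P_u\eta\,\one\{\eta\cdot u>0\}$ form a class with polynomial bracketing numbers. A class with finite bracketing integral is Donsker \cite[Theorem 19.5]{vdV}. So $F_1$ converges in law to $G$ in the uniform norm. The limit has continuous paths, because its $L^2$ increments are at most $C\sqrt{\angle(u,v)}$.

At each point, $G(u)$ has covariance $P_u/(2d)$. This gives the formula for the expected area. It also shows that $G(u)\ne0$ almost surely, so the case $\phi\to0$ follows from Theorem~\ref{th:coulomb}(ii) and the continuity of $G$.

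Now let $\phi\to\phi_*>0$ and fix $\delta>0$. By Theorem~\ref{th:coulomb}, w.h.p.\ $\mathcal P_1$ is contained in $\{|F_1|\le\phi_*+\delta\}$ and comes within $o(1)$ of every point of $\{|F_1|\le\phi_*-\delta\}$. It therefore suffices to show that, almost surely, $\{|G|\le\phi_*\}$ is nonempty and equals the closure of $\{|G|<\phi_*\}$. Indeed, the sublevel sets of $|G|$ are then Hausdorff-continuous at the level $\phi_*$.

At a maximizer $u$ of $R$ we have $|x(b(u))|\le\max R=u\cdot x(b(u))$, so $F_1(u)=0$. Passing to the limit gives $\min|G|=0$, and the set is nonempty.

Next, split $\eta\one\{\eta\cdot u>0\}$ into its odd part $\eta/2$ and its even part, which are uncorrelated. This gives $G(u)=\frac12P_uZ+G'(u)$, where $Z$ is a nondegenerate Gaussian vector independent of $G'$. Condition on $G'$ and fix a closed ball $\mathcal B$ of the sphere. The function $Z\mapsto\min_{\mathcal B}|G|$ is Lipschitz. Wherever it is positive, it decreases at rate at least $1/2$ when $Z$ moves against the value of $G$ at a minimizer.

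A Lipschitz function has zero gradient almost everywhere on each level set. Hence $\Prob(\min_{\mathcal B}|G|=\phi_*)=0$. Letting $\mathcal B$ run over a countable base shows that $\phi_*$ is almost surely not a local minimum value of $|G|$. This is the required closure property.
\end{proof}

\end{document}
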